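\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\sF}{\mathsf F}
\newcommand{\sW}{\mathsf W}
\newcommand{\eps}{\varepsilon}

\title{Moments Are Near-Optimal Precomputed Statistics for Few-Step Flow Matching of Well-Conditioned Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training-free sampler AREX stores the mean and covariance of the target and calls the network only for what they leave unexplained. We ask how much is gained by storing more, and whether moments are the right thing to store. First, we prove a dimension-free moment theorem. Two $1$-strongly log-concave laws on $\R^d$ whose moments agree up to order $k$ satisfy $W_2/\sqrt d\le Ck^{-1/2}$. If the Hessians of both potentials are also at most $\kappa I$, then $W_2/\sqrt d\le C\kappa k^{-3/2}$. Second, for fixed $\kappa$, adding $N\le\log^2k$ evaluations of a sufficiently accurate velocity field multiplies this bound by $O(e^{-c\sqrt N})$. Third, no other statistic does much better. For $\kappa\ge2$ and large $d$, every adaptive sampler with $d^{k+1}$ arbitrary precomputed bits and $N$ evaluations has worst-case error at least $\eps=k^{-3/2}e^{-C\sqrt{N+1}}/\sqrt{\log k}$, even when the learned field is accurate to $\eps^{5/4}$. The results count stored bits and network evaluations. Other computation is unrestricted.
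\end{abstract}

\section{Introduction}

A flow matching model \cite{lipman} generates a sample by integrating a learned velocity field, and the cost is dominated by the number of function evaluations (NFEs). Training-free samplers reduce this cost by storing information in advance. Scalar exponential integrators store a few coefficients per step \cite{dpm}. DPM-Solver-v3 stores coordinatewise statistics of the model \cite{dpm3}. AREX, due to Lin, Lim and Erichson \cite{arex}, stores the mean and the full covariance. It solves the flow of the moment-matched Gaussian exactly and applies quadrature to the residual.

The analysis of AREX shows that this backbone is the best affine approximation of the velocity field, and it bounds the sampling error under regularity assumptions on the residual. It does not show that matching moments makes the residual small. It also does not compare moments with other statistics of the same size, such as cached trajectories or the weights of an auxiliary network. This leads to our question.

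\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering How much of a high-dimensional flow is determined by the first $k$ moments of its target, and can any other precomputed statistic save more evaluations?}}
\end{center}

For general targets, moments say very little. A law with polynomially many atoms can share $k$ moments with a Gaussian and lie at Wasserstein distance of order $\sqrt d$ from it. We show that strong log-concavity rules this out, with constants independent of the dimension. The reason is an almost monotone \emph{frequency} of the residual. Moment matching forces the residual to oscillate rapidly in space near the noise end of the path. Monotonicity carries this property to the data end, where bounds on the Jacobian force a rapidly oscillating field to be small.

Our contributions are the following.
\begin{itemize}[leftmargin=12pt,nosep]
\item \textbf{Moment theorem.} Within the class of $1$-strongly log-concave laws, $k$ moments determine the law to per-coordinate Wasserstein error $O(k^{-1/2})$. For well-conditioned laws the error is $O(k^{-3/2})$. At each fixed time $t<1$, they determine the velocity field up to an error exponentially small in $k$ (Theorem~\ref{thm:moment}).
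\item \textbf{Method.} For well-conditioned targets and a sufficiently accurate network, a backbone of order $k$ with $N\le\log^2k$ residual evaluations has error $O(k^{-3/2}e^{-\sqrt N/32})$ (Theorem~\ref{thm:upper}). The target need not be close to a Gaussian.
\item \textbf{Optimality.} We prove a lower bound for all adaptive samplers with any polynomial amount of arbitrary precomputed information, when the network has a small but nonzero error (Theorem~\ref{thm:lower}). In high dimension and for $N\le\log^2k$, it matches the upper bound up to a factor $\sqrt{\log k}$ and the constant in front of $\sqrt N$.
\end{itemize}

\section{Moment--Residual Sampling}
\label{sec:method}

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p$ be independent. Write $p_t$ for the law of $X_t=(1-t)X_0+tX_1$, and $v_p(t,x)=\E[X_1-X_0\mid X_t=x]$ for the marginal velocity. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$.

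\subsection{Targets, learned fields and samplers}

For $1\le\kappa<\infty$, let $\cL_d(\kappa)$ be the set of densities $e^{-V}$ on $\R^d$ with $V\in C^2$ and
\[
I\preceq\nabla^2V\preceq\kappa I,\qquad |\E X_1|\le\sqrt d .
\]
For $\kappa=\infty$ we keep the bound on the mean and require only that $V-|x|^2/2$ be convex. The value $V=+\infty$ is then allowed, so hard convex constraints are included.

A learned field $v_\theta$ is \emph{$\delta$-accurate} for $p$ if it is measurable and
\begin{equation}\label{eq:acc}
|v_\theta(t,x)-v_p(t,x)|\le\delta(\sqrt d+|x|)\qquad\text{for all }t\in[0,1),\ x\in\R^d .
\end{equation}
An \emph{$(S,N)$-sampler} has two stages. The offline stage is an arbitrary map from the pair $(p,v_\theta)$ to a string of $S$ bits. The online stage is a measurable algorithm. It receives this string and a random seed, evaluates $v_\theta$ at up to $N$ adaptively chosen points, and returns $\widehat X$. The best achievable per-coordinate error is
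\[
\mathcal E_{d,\kappa}(S,N,\delta)=\inf_{(S,N)\text{-samplers}}\ \sup_{p,\,v_\theta}\ \frac{W_2(\mathrm{Law}(\widehat X),p)}{\sqrt d},
\]
where the supremum is over $p\in\cL_d(\kappa)$ and all fields that are $\delta$-accurate for $p$.

\subsection{A backbone of order $k$}

Let $M_j(p)=\E_pX^{\otimes j}$, and give tensors the Euclidean norm. We call $p$ and $q$ \emph{$k$-matched} if
\begin{equation}\label{eq:match}
\|M_j(p)-M_j(q)\|\le(C_0d)^{-4k},\qquad 1\le j\le k,
\end{equation}
where $C_0$ is an absolute constant fixed in App.~\ref{app:moment}.

The offline stage stores the $\binom{d+k}{k}$ mixed moments of order at most $k$, each rounded to $O(k\log(dk))$ bits. At this precision, laws in $\cL_d(\kappa)$ with the same string are $k$-matched. The string has at most $d^{k+1}$ bits once $d$ is large in terms of $k$. For each string that can occur, we fix one law $q\in\cL_d(\kappa)$ that produces it, and call $q$ the \emph{backbone}.

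Our guarantees hold for every $q\in\cL_d(\kappa)$ that is $k$-matched with $p$. For $k=2$, the Gaussian used by AREX is such a law. For $k>2$ we claim neither a closed form for $q$ nor an efficient way to compute it.

\subsection{Quadrature of the residual}

It is convenient to index time by $u=((1-t)/t)^2$. Put
\[
p^{(u)}=p*\mathcal N(0,uI),\qquad w_u=\nabla\log p^{(u)}-\nabla\log q^{(u)} .
\]
Tweedie's formula gives $v_p=x/t+\frac{1-t}{t}\nabla\log p_t$. Since $X_t/t\sim p^{(u)}$, the residual is
\begin{equation}\label{eq:res}
v_p(t,ty)-v_q(t,ty)=\frac{\sqrt u}{t}\,w_u(y).
\end{equation}
We will see that it matters only for $u$ of order $1/k$. Trajectories move very little in this window. Algorithm~\ref{alg} therefore evaluates all residuals at one backbone sample, and the evaluations can run in parallel.

\begin{algorithm}[h]
\caption{Moment--residual sampler of order $k$ with at most $N\le k^2$ evaluations.}
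\label{alg}
\begin{algorithmic}[1]
\REQUIRE learned field $v_\theta$; backbone $q$
\STATE set $n=\lfloor\sqrt N\rfloor$ and $h=n/k$
\STATE let $(u_i,\omega_i)$ be the nodes and weights of the $n$-point Gauss--Legendre rules on the intervals $[2^{-j}h,2^{1-j}h]$, $j=1,\dots,n$, and set $t_i=1/(1+\sqrt{u_i})$
\STATE draw $Y\sim q$
\RETURN $\displaystyle\widehat X=Y+\frac12\sum_i\frac{\omega_it_i}{\sqrt{u_i}}\bigl(v_\theta(t_i,t_iY)-v_q(t_i,t_iY)\bigr)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}

We arrange the results as three principles. All proofs are in App.~\ref{app:proofs}.

\subsection{Principle I: Moments fix all but the end of the flow}

For $p\ne q$ and $u>0$, define the energy, Jacobian energy and frequency of the residual:
\[
\cI(u)=\int|w_u|^2\,dp^{(u)},\qquad
\cD(u)=\int\|\nabla w_u\|_{\rm HS}^2\,dp^{(u)},\qquad
\sF(u)=(1+u)\frac{\cD(u)}{\cI(u)} .
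\]
To interpret $\sF$, note that the same quotient equals $j$ for a field of Hermite polynomials of degree $j$ under $\mathcal N(0,(1+u)I)$.

\begin{proposition}[Almost monotone frequency]\label{prop:freq}
Let $p\ne q$ belong to $\cL_d(\kappa)$, where $1\le\kappa\le\infty$. Put $\alpha=1/\kappa$ and $\beta(u)=\frac1{\alpha+u}-\frac1{1+u}$. For all $u>0$,
\begin{equation}\label{eq:freq}
\sF'\le\frac{1}{4(\alpha+u)^2},\qquad
\frac{\sF+2}{1+u}\le-\frac{\cI'}{\cI}\le\frac{\sF+2}{1+u}+2\beta,\qquad
\cD\le d\beta^2 .
\end{equation}
\end{proposition}

A direct expansion in moments controls $\cI(u)$ only when $u$ is large in terms of $d$. The two differential inequalities in \eqref{eq:freq} contain no $d$, so they carry this control to small $u$.

\begin{theorem}[Dimension-free moment theorem]\label{thm:moment}
Let $k\ge2$, $1\le\kappa\le\infty$ and $\bar\kappa=\min\{\kappa,k\}$. Let $p,q\in\cL_d(\kappa)$ be $k$-matched.
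\begin{enumerate}[label=(\roman*),nosep]
\item $W_2(p,q)\le C\bar\kappa\,k^{-3/2}\sqrt d$.
\item If $\kappa\le k$, then $\KL(p\|q)\le C\kappa^2k^{-2}d$.
\item For every $t\in(0,1)$ with $u=((1-t)/t)^2\ge1/k$,
\[
\|v_p(t,\cdot)-v_q(t,\cdot)\|_{L^2(p_t)}^2\le C\,\frac{\bar\kappa^2d}{k}\,e^{-k\min\{u,1\}/8}.
\]
\end{enumerate}
\end{theorem}

Exact equality of moments is invariant under affine maps. In that case the bound on the mean is unnecessary. Moreover, (i) and (ii) then hold whenever both potentials satisfy $\Sigma^{-1}\preceq\nabla^2V\preceq\kappa\Sigma^{-1}$, with distances measured by $|\Sigma^{-1/2}x|$. The spectrum of $\Sigma$ does not enter.

\subsection{Principle II: Evaluations multiply the gain from the moments}

\begin{theorem}[Error of the moment--residual sampler]\label{thm:upper}
Let $k\ge\max\{2,\kappa\}$ and $0\le N\le k^2$. Let $p,q\in\cL_d(\kappa)$ be $k$-matched, and let $v_\theta$ be $\delta$-accurate for $p$. The output of Algorithm~\ref{alg} satisfies
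\[
\frac{W_2(\mathrm{Law}(\widehat X),p)}{\sqrt d}\le C_\kappa\Bigl(k^{-3/2}e^{-\sqrt N/32}+\frac N{k^2}+\delta\Bigr).
\]
\end{theorem}

No regularity of $v_\theta$ and no temporal regularity of the residual is assumed. When $N\le\log^2k$, the second term is at most a constant times the first.

\subsection{Principle III: No other statistic does much better}

\begin{theorem}[Lower bound for arbitrary precomputation]\label{thm:lower}
There is an absolute constant $C_*$ with the following property. Let $k\ge2$, $N\ge0$, $\kappa\ge2$ and
\[
\eps_{k,N}=\frac{e^{-C_*\sqrt{N+1}}}{k^{3/2}\sqrt{\log k}} .
\]
For all $d\ge d_0(k,N)$ we have $\mathcal E_{d,\kappa}\bigl(d^{k+1},N,\eps_{k,N}^{5/4}\bigr)\ge\eps_{k,N}$.
\end{theorem}

The inaccuracy of the network does not by itself explain this bound. The hard targets lie in $\cL_d(2)$, where $v_p$ is uniformly Lipschitz in $x$. A fine Euler grid applied to the same $v_\theta$ therefore reaches the smaller error $O(\eps_{k,N}^{5/4})$. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the tradeoff.

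\begin{corollary}[Storage against evaluations]\label{cor}
Let $2\le\kappa\le k$, $0\le N\le\log^2k$ and $\delta=\eps_{k,N}^{5/4}$. For all sufficiently large $d$,
\[
\frac{e^{-C_*\sqrt{N+1}}}{k^{3/2}\sqrt{\log k}}\ \le\ \mathcal E_{d,\kappa}(d^{k+1},N,\delta)\ \le\ C_\kappa\,\frac{e^{-\sqrt N/32}}{k^{3/2}} .
\]
The upper bound is attained by storing the moments of order at most $k$.
\end{corollary}

For $N=0$ the network plays no role. Fix $2\le\kappa<\infty$ and a small $\eps$, and let $d$ be large. The number of bits needed to describe every target to per-coordinate accuracy $\eps$ then lies between $d^{\,c\eps^{-2/3}/\log^{1/3}(1/\eps)}$ and $d^{\,C_\kappa\eps^{-2/3}}$.

\section{Conclusion}

For well-conditioned log-concave targets, matching moments and spending evaluations on the residual is a near-optimal design among all samplers with polynomial storage and few evaluations. The error decays like the power $-3/2$ of the storage exponent and root-exponentially in the number of evaluations.

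The constants are not tracked, so the results do not rank particular samplers at $k=2$. For $N\ge1$, the lower bound does not cover an exactly known velocity field. We leave open whether the backbone can be computed in time $d^{O(k)}$, and whether a dimension-free moment theorem holds for isotropic log-concave laws without strong convexity.

\appendix
\section*{Appendix}
\section{Related Work}

\paragraph{Gaussian backbones and moment comparison.}
Wang and Vastola \cite{wv} use the moment-matched Gaussian at high noise, and AREX \cite{arex} uses it along the whole path. On a bounded interval, $k$ common moments give Wasserstein distance $O(1/k)$ \cite{kv}. Hermite expansions turn common moments into closeness after Gaussian smoothing \cite{wy,cnw}. Our Lemma~\ref{lem:high} is an estimate of that kind, and it needs a noise level that grows with $d$. Theorem~\ref{thm:moment} needs no smoothing, and its per-coordinate bounds do not depend on $d$.

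\paragraph{Frequency monotonicity.}
Frequency functions come from the theory of backward uniqueness and unique continuation \cite{an,poon}. The closest antecedent of Proposition~\ref{prop:freq} is due to Klartag and Putterman \cite{kp}. They prove monotonicity of the Rayleigh quotient of a conditional expectation along the heat flow of one log-concave measure. We use a similar computation for the difference of the scores of two measures, which may be almost mutually singular. The formula for $\cI'$ appears in \cite{wib}. The passage from $\cI$ to $W_2$ follows Otto and Villani \cite{ov}.

\paragraph{Evaluation complexity.}
Upper bounds for flow and diffusion samplers include \cite{gcs,steph}. For Gaussian targets, Liu \cite{liu} and Becker et al.\ \cite{becker} connect the number of evaluations to rational approximation. Xun and Price \cite{xp} prove a $\widetilde\Omega(\sqrt d)$ lower bound for general targets and inexact scores. Zhou and Suzuki \cite{zs} prove a superpolylogarithmic lower bound for log-concave sampling from unsmoothed gradients. Root-exponential rates are classical in approximation theory \cite{newman,bh}. What Corollary~\ref{cor} adds is the dependence on storage at every polynomial scale.

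\paragraph{Precomputed information.}
Running an algorithm many times to dilute its advice is an idea from cryptography \cite{unruh,cglq}. Our free energy estimates use standard tools for high-temperature spin glasses \cite{tal}. Bizeul and Klartag \cite{bk} study the metric entropy of Lipschitz functions in high dimension through polynomials. This is an analogue, for functions, of our case $N=0$.

\section{Proofs of the Main Theoretical Results}
\label{app:proofs}

We use two standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=32pt]
\item Let $\mu=e^{-V}$ be $b$-strongly log-concave. Then $\Cov(\mu)\preceq I/b$, and $1$-Lipschitz functions are sub-Gaussian under $\mu$ with variance proxy $1/b$. For every $\nu$,
\[
b^2W_2^2(\nu,\mu)\le2b\,\KL(\nu\|\mu)\le\int|\nabla\log(\nu/\mu)|^2\,d\nu
\]
\cite{bgl,ov}. If also $\nabla^2V\preceq b'I$, then $\Cov(\mu)\succeq I/b'$ by the Cram\'er--Rao inequality.
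\item Consider a centered Gaussian process indexed by a subset of the unit ball of $\R^{Cd}$. Suppose its standard deviations are at most $\sigma$ and its increments have standard deviation at most $\sigma Q|s-s'|$, where $Q\ge2$. Then its absolute value is everywhere at most $C'\sigma\sqrt{d\log Q}$, with probability at least $1-e^{-d}$. This follows from Dudley's bound and Gaussian concentration \cite{lt}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:freq}}

Write $s_p=\nabla\log p^{(u)}$ and $A=-\nabla s_p$, and define $s_q$ and $B=-\nabla s_q$ in the same way. We have $A(y)=I/u-\Cov(X\mid X+\sqrt uZ=y)/u^2$, where $X\sim p$ and $Z$ is standard Gaussian. Applying (F1) to this conditional law, and likewise for $q$, gives
\begin{equation}\label{eq:AB}
\frac I{1+u}\preceq A,\,B\preceq\frac I{\alpha+u}.
\end{equation}
Since $\nabla w=B-A$, it follows that $\cD\le d\beta^2$.

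The higher derivatives of $s_p$ and $s_q$ are multiples of cumulants of the same conditional laws. They are therefore bounded in $y$, locally uniformly in $u>0$. The scores grow at most linearly and $p^{(u)}$ has Gaussian tails. This justifies the differentiations and integrations by parts below. Also $\cI>0$, because Gaussian convolution is injective.

Inner products are taken in $L^2(p^{(u)})$. The operator $L=\Delta+s_p\cdot\nabla$ satisfies $\langle Lf,g\rangle=-\langle\nabla f,\nabla g\rangle$. The flow $\dot x=-\frac12s_p(x)$ has marginals $p^{(u)}$. Its material derivative $\mathrm D=\partial_u-\frac12s_p\cdot\nabla$ therefore satisfies $\frac d{du}\int f\,dp^{(u)}=\int\mathrm Df\,dp^{(u)}$.

The heat equation gives $\partial_us_p=\frac12\Delta s_p-As_p$ and $\partial_us_q=\frac12\Delta s_q-Bs_q$. Subtracting yields $\partial_uw=\frac12\Delta w+(B-A)s_p-Bw$, that is,
\[
\mathrm Dw=\tfrac12Lw-Bw .
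\]
We also have $\mathrm D\partial_jw=\partial_j\mathrm Dw-\frac12\sum_lA_{jl}\partial_lw$. With the lower bound on $A$ in \eqref{eq:AB}, these give
\[
\cI'=-\cD-2\langle w,Bw\rangle,\qquad
\cD'\le-\|Lw\|^2+2\langle Lw,Bw\rangle-\frac{\cD}{1+u}.
\]
The first identity and \eqref{eq:AB} prove the bounds on $\cI'/\cI$.

Put $f=\cD/\cI$ and $z=Lw+fw$. Then $\langle z,w\rangle=0$ and $\|z\|^2=\|Lw\|^2-f\cD$. Hence
\[
\cI f'=\cD'-f\cI'\le-\|z\|^2+2\langle z,Bw\rangle-\frac\cD{1+u}.
\]
Because $z\perp w$, we may subtract from $B$ the midpoint of the interval in \eqref{eq:AB}. This gives $2\langle z,Bw\rangle\le\beta\|z\|\|w\|\le\|z\|^2+\beta^2\cI/4$. Thus $f'\le\beta^2/4-f/(1+u)$, and
\[
\sF'\le\frac{(1+u)\beta^2}4\le\frac1{4(\alpha+u)^2}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:moment}}
\label{app:moment}

Assume $p\ne q$. We use de Bruijn's identity $\frac d{du}\KL(p^{(u)}\|q^{(u)})=-\frac12\cI(u)$.

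\begin{lemma}[The residual at high noise]\label{lem:high}
If $C_0$ is large enough and $u_*=2(C_0d)^4$, then
\[
(1+k)^2(1+u_*)^{k/2+2}\,\cI(u_*)\le2^{-k}.
\]
\end{lemma}

\begin{proof}
Put $U=(C_0d)^4$. Translate both laws so that $q$ is centered. This does not change $\cI$. By \eqref{eq:match} and the binomial formula, the new moment tensors differ by at most $U^{-k}(2\sqrt d)^j$ for $j\le k$. For all $j$, (F1) gives $\|M_j\|\le\E|X|^j\le(C\sqrt{dj})^j$ for both laws.

The density of $p^{(U)}$ relative to $\gamma_U=\mathcal N(0,UI)$ is $f_p(y)=\E_p\exp(\langle y,X\rangle/U-|X|^2/2U)$. For independent $X\sim p$ and $X'\sim q$, we have $\int f_pf_q\,d\gamma_U=\E e^{\langle X,X'\rangle/U}$. Jensen's inequality gives $f_q\ge e^{-d/2U}\ge1/2$. Bounding KL by $\chi^2$ and expanding the exponentials,
\[
\KL(p^{(U)}\|q^{(U)})\le2\int(f_p-f_q)^2d\gamma_U
=2\sum_{j\ge1}\frac{\|M_j(p)-M_j(q)\|^2}{j!\,U^j}\le\Bigl(\frac{Cd}U\Bigr)^{k+1}.
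\]
Since $\cI$ is decreasing, de Bruijn's identity gives $\cI(2U)\le\frac2U(Cd/U)^{k+1}$. The quantity in the lemma is thus at most $2(1+k)^23^{k/2+2}(Cd)^{k+1}(C_0d)^{-2k}$. This is at most $2^{-k}$ for large $C_0$.
\end{proof}

\paragraph{Step 1: the frequency is high or the residual is negligible.}
Let $u_0=\max\{0,1/k-\alpha\}$, so that $\alpha+u_0=1/\bar\kappa$. Suppose that $\sF(u)\le k/4$ for some $u\in(u_0,u_*]$. By \eqref{eq:freq}, $\sF\le k/4+\bar\kappa/4\le k/2$ on $[u,\infty)$. Also
\[
\int_u^\infty\beta=\log\frac{1+u}{\alpha+u}\le\log(1+k).
\]
Integrate the upper bound on $-\cI'/\cI$ from $u$ to $u_*$ and apply Lemma~\ref{lem:high}. This gives $(1+u)^{k/2+2}\cI(u)\le2^{-k}$. With $\Xi(u)=(1+u)^{k/4+2}\cI(u)$, we have shown that
\begin{equation}\label{eq:dich}
\sF(u)>k/4\quad\text{or}\quad\Xi(u)\le2^{-k},\qquad\text{for each }u\in(u_0,u_*].
\end{equation}

\paragraph{Step 2: decay of the residual.}
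By \eqref{eq:dich} and the lower bound on $-\cI'/\cI$, we have $\Xi'\le0$ wherever $\Xi>2^{-k}$. So $\max\{\Xi,2^{-k}\}$ is nonincreasing on $(u_0,u_*]$. For $u_0<u\le2/k$, the first alternative in \eqref{eq:dich} gives
\[
\cI=\frac{(1+u)\cD}{\sF}\le\frac{8\bar\kappa^2d}k .
\]
On that interval $(1+u)^{k/4+2}\le C$. Hence $\Xi\le C\bar\kappa^2d/k$ on all of $(u_0,u_*]$. Now $\log(1+u)\ge u/2$ on $[0,1]$, and $(1+u)^2\cI$ is nonincreasing by \eqref{eq:freq}. Therefore
\begin{equation}\label{eq:decay}
(1+u)^2\,\cI(u)\le C\,\frac{\bar\kappa^2d}k\,e^{-k\min\{u,1\}/8}\qquad(u\ge u_0,\ u>0).
\end{equation}
By \eqref{eq:res}, the squared velocity error equals $u(1+\sqrt u)^2\cI(u)\le2(1+u)^2\cI(u)$. This proves (iii).

\paragraph{Step 3: passage to KL and Wasserstein distance.}
The law $q^{(1)}$ is $\frac12$-strongly log-concave. So (F1) gives $\KL(p^{(1)}\|q^{(1)})\le\cI(1)$ and $W_2(p^{(1)},q^{(1)})\le2\sqrt{\cI(1)}$. If $\kappa\le k$, then $u_0=0$. Lower semicontinuity and de Bruijn's identity give $\KL(p\|q)\le\cI(1)+\frac12\int_0^1\cI$, and (ii) follows from \eqref{eq:decay}.

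Couple $x_1\sim p^{(1)}$ and $y_1\sim q^{(1)}$ optimally. Solve $\dot x=-\frac12s_p(x)$ and $\dot y=-\frac12s_q(y)$ backward in $u$. Since $-s_q$ is monotone, $\frac d{du}|x_u-y_u|\ge-\frac12|w_u(x_u)|$ for almost every $u$. For $u_0<h\le1$, it follows that
\begin{equation}\label{eq:W2h}
W_2(p^{(h)},q^{(h)})\le2\sqrt{\cI(1)}+\frac12\int_h^1\sqrt{\cI(u)}\,du\le C\bar\kappa\,k^{-3/2}e^{-kh/32}\sqrt d .
\end{equation}
Finally, $W_2(p,q)\le W_2(p^{(h)},q^{(h)})+2\sqrt{hd}$. Let $h\downarrow u_0$. If $u_0>0$, then $\bar\kappa=k$ and $\sqrt{u_0}\le\bar\kappa k^{-3/2}$. This proves (i). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

The case $N=0$ is Theorem~\ref{thm:moment}. Let $N\ge1$, so that $0<h\le1$ and $u_0=0$. Norms of random vectors are $L^2$ norms. By \eqref{eq:AB}, both scores and $w_u$ are $\kappa$-Lipschitz for all $u\ge0$.

\paragraph{Step 1: freezing the state.}
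Let $y_u$ solve $\dot y=-\frac12s_q(y)$ with $y_0=Y$. Couple $x_h\sim p^{(h)}$ optimally with $y_h$, and solve $\dot x=-\frac12s_p(x)$ back to $x_0\sim p$. Then
\[
x_0-Y=x_h-y_h+\frac12\int_0^h\bigl[w_u(y_u)+s_p(x_u)-s_p(y_u)\bigr]du .
\]
Both flows have speed at most $\frac12\sqrt{\kappa d}$ in $L^2$, since $\E|s_p|^2=\E\,\mathrm{tr}A$ and likewise for $q$. Hence $\|y_u-Y\|\le h\sqrt{\kappa d}$ and $\|x_u-y_u\|\le\|x_h-y_h\|+h\sqrt{\kappa d}$. With \eqref{eq:W2h}, we obtain
\begin{equation}\label{eq:frozen}
\Bigl\|x_0-Y-\frac12\int_0^hw_u(Y)\,du\Bigr\|\le C_\kappa\bigl(k^{-3/2}e^{-n/32}+h^2\bigr)\sqrt d .
\end{equation}

\paragraph{Step 2: comparison with a self-adjoint semigroup.}
Write $p=e^{-V}$. The score $s_p(y)$ is the mean of $-\nabla V$ under the law proportional to $p(x)e^{-|x-y|^2/2u}$, which is $1/u$-strongly log-concave. Since $\E_p\nabla V=0$, we have $|\nabla V(x)|\le\kappa(|x|+2\sqrt d)$. By (F1), this law is within $C_\kappa u(\sqrt d+|y|)$ of $\mathcal N(y,uI)$ in $W_2$. The same holds for $q$, so
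\[
|w_u(y)-\E w_0(y+\sqrt uZ)|\le C_\kappa u(\sqrt d+|y|),\qquad 0<u\le1 .
\]
Let $T_u$ be the semigroup of the diffusion $dY_u=\frac12\nabla\log q(Y_u)\,du+dB_u$. It is a self-adjoint contraction semigroup on $L^2(q)$. Started from $Y$, the diffusion is stationary and satisfies $\|Y_u-Y-B_u\|\le u\sqrt{\kappa d}$. Consequently,
\begin{equation}\label{eq:semi}
\|w_u-T_uw_0\|_{L^2(q)}\le C_\kappa u\sqrt d .
\end{equation}
Next, apply \eqref{eq:decay} with $p$ and $q$ exchanged and let $u\downarrow0$. Fatou's lemma gives $\|w_0\|_{L^2(q)}\le C_\kappa\sqrt{d/k}$.

\paragraph{Step 3: quadrature.}
For $b\ge0$, the function $e^{-bu}$ is bounded by $1$ on $\mathrm{Re}\,u\ge0$. On $[a,2a]$, its Taylor polynomial of degree $2n-1$ about $3a/2$ therefore has error at most $C9^{-n}$. The Gauss--Legendre rule has positive weights and integrates that polynomial exactly. Summing over the intervals, and accounting for the omitted interval $[0,2^{-n}h]$,
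\[
\sup_{b\ge0}\Bigl|\int_0^he^{-bu}du-\sum_i\omega_ie^{-bu_i}\Bigr|\le Ch2^{-n}.
\]
The spectral theorem, \eqref{eq:semi} and $\sum_i\omega_i\le h$ now give
\[
\Bigl\|\int_0^hw_u(Y)\,du-\sum_i\omega_iw_{u_i}(Y)\Bigr\|\le C_\kappa\bigl(n2^{-n}k^{-3/2}+h^2\bigr)\sqrt d .
\]
Finally, $\sum_i\omega_i/\sqrt{u_i}\le\sum_j\sqrt{2^{-j}h}\le3$. By \eqref{eq:acc} and \eqref{eq:res}, $\widehat X$ is within $C\delta\sqrt d$ of $Y+\frac12\sum_i\omega_iw_{u_i}(Y)$ in $L^2$. Combine these two estimates with \eqref{eq:frozen} and $h^2\le N/k^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb a Gaussian by random fields $J_a$ at several high frequencies $a$. At a true sample, all the $J_a$ take almost the same value. At the output of a sampler, we show that $J_a/a$ is close to a sum of $N$ exponentials in $a$, whatever has been stored. The next lemma shows that these two properties conflict. In this proof, $n=\sqrt{N+1}$.

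\begin{lemma}[Exponential sums]\label{lem:cauchy}
Let $K>0$, let $a_i=Ke^{i/n}$ for $0\le i\le N$, and let $\cA=\{a_i+a_j:0\le i,j\le N\}$. For all real $\omega_\nu$ and $s_\nu$,
\[
\vartheta:=\max_{a\in\cA}\Bigl|1-a\sum_{\nu=1}^N\omega_\nu e^{-as_\nu}\Bigr|\ge n^{-4}e^{-\pi^2n}.
\]
\end{lemma}

\begin{proof}
The matrix $G_{ij}=\sqrt{a_ia_j}/(a_i+a_j)$ is positive definite and has size $N+1=n^2$. The matrix with entries $\sqrt{a_ia_j}\sum_\nu\omega_\nu e^{-(a_i+a_j)s_\nu}$ has rank at most $N$. It differs from $G$ by at most $\vartheta/2$ in each entry, so $\lambda_{\min}(G)\le n^2\vartheta/2$. Cauchy's determinant formula gives
\[
(G^{-1})_{ii}=2\prod_{j\ne i}\coth^2\frac{|i-j|}{2n}\le2\exp\Bigl(4n\int_0^\infty\log\coth\frac x2\,dx\Bigr)=2e^{\pi^2n}.
\]
The claim follows from $\lambda_{\min}(G)\ge1/\mathrm{tr}\,G^{-1}$.
\end{proof}

\paragraph{Parameters.}
Let $C_1$ be a large absolute constant. Set $S=d^{k+1}$ and
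\[
\eta=e^{-C_1n},\quad K=C_1^2(k+n),\quad \ell=\log(K/\eta),\quad \zeta=e^{-10\ell},\quad \lambda=\frac\eta{K\sqrt\ell}.
\]
Then $C_1n\le\ell\le3K/C_1$. The set $\cA$ has at most $n^4$ elements, all in $[2K,2Ke^n]$. We write $x\lesssim y$ if $x\le e^{Cn}y$. All constants $c,C$ below are independent of $C_1$. The notation $o(1)$ and the phrase ``with high probability'' refer to $d\to\infty$ with $k,N$ fixed.

\paragraph{Step 1: the random target.}
For each $a\in\cA$, let $\mathcal F_a$ be a copy of the Hilbert space $\bigoplus_{j\ge0}(\R^d)^{\otimes j}$. Define the unit vectors
\[
\Phi_a(x)=e^{-a|x|^2/2d}\bigoplus_{j\ge0}\sqrt{a^j/j!}\,(x/\sqrt d)^{\otimes j}\in\mathcal F_a .
\]
Let $\sW$ be the isonormal Gaussian process on $\bigoplus_a\mathcal F_a$, realized through independent standard normal coordinates. Put $J_a(x)=\sqrt d\,\sW(\Phi_a(x))$. These are independent smooth fields with covariance $d\,e^{-a|x-x'|^2/2d}$. By (F2), with high probability,
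\begin{equation}\label{eq:unif}
\|\nabla^jJ_a(x)\|_{\rm op}\le C\sqrt\ell\,a^{j/2}d^{1-j/2}\qquad(j=0,1,2,\ \ a\in\cA,\ \ |x|\le3\sqrt d/\zeta).
\end{equation}
Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$, scaled to equal $1$ for $|x|\le2\sqrt d/\zeta$ and $0$ for $|x|\ge3\sqrt d/\zeta$. Define
\[
H=\lambda\chi\sum_aJ_a,\qquad \gamma=\mathcal N(0,\tfrac23I),\qquad p\propto e^H\gamma,\qquad\xi=\lambda^2|\cA|\le1 .
\]
On the event \eqref{eq:unif}, everywhere in $\R^d$,
\begin{equation}\label{eq:H}
\|\nabla^2H\|_{\rm op}\lesssim\eta,\qquad|\nabla H|\lesssim\eta\sqrt{d/K}.
\end{equation}
For large $C_1$, these bounds are at most $1/4$ and $\sqrt d/1000$. The mean of $p$ is $\frac23\E_p\nabla H$, so $p\in\cL_d(2)$. By (F1), $W_2(p,\gamma)\le\sqrt d/1000$.

The law of $X_1$ given $X_t=x$ is $\mu_{\tau,m}\propto e^H\mathcal N(m,\tau I)$, where
\[
\tau=\frac{(1-t)^2}{\frac32(1-t)^2+t^2}\le\frac23,\qquad m=\frac{tx}{\frac32(1-t)^2+t^2}.
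\]
Let $\phi(\tau,m)=\log\E_Ze^{H(m+\sqrt\tau Z)}$ and $g=\nabla_m\phi=\int\nabla H\,d\mu_{\tau,m}$. The mean of $\mu_{\tau,m}$ is $m+\tau g$. Thus
\begin{equation}\label{eq:vel}
v_p(t,x)=\frac{m-x+\tau g(\tau,m)}{1-t},\qquad\text{with}\quad\frac\tau{1-t}\le2\sqrt\tau,\quad|m|\le2|x|.
\end{equation}

\paragraph{Step 2: the free energy and typical samples.}
Put $\tau_*=50\ell/K<2/3$. We claim that, with high probability,
\begin{equation}\label{eq:flat}
|\phi(\tau,m)-\xi d/2|\le\zeta^2d\qquad\text{for all }\tau\in[\tau_*,\tfrac23],\ |m|\le(1+1/\zeta)\sqrt d .
\end{equation}
Fix such a pair $(\tau,m)$, and let $\mathsf C(x,x')\in[0,\xi d]$ be the covariance of $H$. Suppose $\mathcal N(m,\tau I)$ is tilted by any function whose Hessian has norm at most $1/2$. The resulting potential has Hessian between $\frac2{3\tau}I$ and $\frac4{3\tau}I$. By (F1), two independent samples satisfy $|X-X'|^2\ge\tau d$ outside an event of probability $e^{-cd}$. Writing $\langle\cdot\rangle$ for the average over these samples, we get
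\begin{equation}\label{eq:overlap}
\langle\mathsf C(X,X')\rangle\le d(e^{-K\tau}+e^{-cd})\le2\zeta^5d .
\end{equation}

For the tilt $sH$ with $s\in[0,1]$, Gaussian integration by parts gives
\[
\frac d{ds}\E\log\E_Ze^{sH(m+\sqrt\tau Z)}=s\,\E\bigl\langle\mathsf C(X,X)-\mathsf C(X,X')\bigr\rangle .
\]
On the event \eqref{eq:unif}, the tilted law has mass $1-o(1)$ within distance $3\sqrt d$ of $m$. There $\mathsf C(X,X)=\xi d$. Hence $|\E\phi-\xi d/2|\le2\zeta^5d$ for large $d$.

For concentration we use the Maurey--Pisier rotation. Let $H'$ be an independent copy of $H$, and let $H_s=H\cos s+H'\sin s$. The derivative $\dot H_s$ is a copy of $H$ independent of $H_s$. If both copies satisfy \eqref{eq:unif}, then
\[
\phi[H']-\phi[H]=\int_0^{\pi/2}\mathbf 1\{\sup\|\nabla^2H_s\|_{\rm op}\le\tfrac12\}\,\langle\dot H_s(X)\rangle_{H_s}\,ds .
\]
Given $H_s$, the integrand is centered Gaussian with variance at most $2\zeta^5d$, by \eqref{eq:overlap}. By Jensen's inequality, the integral is sub-Gaussian with variance proxy $C\zeta^5d$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,\phi\le d$. So with probability at least $1/2$, the copy $H'$ satisfies \eqref{eq:unif} and $|\phi[H']-\E\phi|\le2\sqrt d$. By independence,
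\[
\mathbb P\bigl(\text{\eqref{eq:unif} holds and }|\phi-\xi d/2|>\zeta^2d/2\bigr)\le4e^{-cd/\zeta}.
\]
On the event \eqref{eq:unif}, we have $|g|\le\sqrt d$, and $\nabla_m^2\phi=\Cov(\mu_{\tau,m})/\tau^2-I/\tau$ has norm at most $1$ by (F1). It follows that $|\partial_\tau\phi|=\frac12\bigl|\Delta_m\phi+|g|^2\bigr|\le d$. A union bound over a net of size $e^{C\ell d}$ now proves \eqref{eq:flat}.

We draw two consequences. First, a Taylor expansion over distance $2\zeta\sqrt d$ gives
\begin{equation}\label{eq:gsmall}
|g(\tau,m)|\le2\zeta\sqrt d\qquad(\tau\ge\tau_*,\ |m|\le\sqrt d/\zeta).
\end{equation}
Second, call $x$ \emph{typical} if
\begin{equation}\label{eq:typ}
|J_a(x)-\lambda d|\le2\zeta d\quad\text{and}\quad|\nabla J_a(x)|\le2\sqrt{ad}\qquad\text{for all }a\in\cA .
\end{equation}
Fix $x$ with $\chi(x)=1$, and tilt the law of the fields by $e^{H(x)-\xi d/2}$. Then $J_a(x)\sim\mathcal N(\lambda d,d)$ and $\nabla J_a(x)\sim\mathcal N(0,aI)$. The integral of $e^H\,d\gamma$ over atypical points with $\chi=1$ therefore has expectation at most $3|\cA|e^{\xi d/2-2\zeta^2d}$. By \eqref{eq:flat}, the normalizing constant of $p$ is $e^{\phi(2/3,0)}\ge e^{\xi d/2-\zeta^2d}$. Also $p(\chi=1)=1-o(1)$. By Markov's inequality, with high probability the typical points have $p$-measure $1-o(1)$.

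\paragraph{Step 3: the learned field.}
Consider the region $\tau\le\tau_*$, $|m|\le\sqrt d/\zeta$. Choose a net $\mathcal G$ of at most $e^{C\ell d}$ points $\nu=(\tau_\nu,m_\nu)$ in this region, with mesh $\zeta\sqrt d$ in the coordinates $(\sqrt{\tau d},m)$. Take independent vectors $\Gamma_\nu\sim\mathcal N(0,I_d)$, and set
\[
\widehat g_\nu=\lambda\sum_ae^{-a\tau_\nu/2}\nabla J_a(m_\nu)+\zeta\Gamma_\nu .
\]
Define $v_\theta$ by \eqref{eq:vel} with the following change. Inside the region, replace $g$ by $\widehat g_\nu$ for a nearest net point $\nu$. Outside the region, replace $g$ by $0$. The vectors $\Gamma_\nu$ are part of the instance, so $v_\theta$ is a fixed function once the instance is drawn.

Outside the region, the error of $v_\theta$ is at most $4\zeta(\sqrt d+|x|)$. This follows from \eqref{eq:vel}, \eqref{eq:gsmall} and $|g|\le\sqrt d$. Inside the region, the error in $g$ has four parts.
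\begin{itemize}[leftmargin=14pt,nosep]
\item By (F1), $W_2(\mu_{\tau,m},\mathcal N(m,\tau I))\le\tau\sup|\nabla H|$. With \eqref{eq:H}, this gives $|g-\E_Z\nabla H(m+\sqrt\tau Z)|\lesssim\tau_*\eta^2\sqrt{d/K}$.
\item Moving to the net point changes $\E_Z\nabla H(m+\sqrt\tau Z)$ by at most $\zeta\sqrt d$.
\item At a net point, $\E_Z\nabla H(m+\sqrt\tau Z)-\lambda\sum_ae^{-a\tau/2}\nabla J_a(m)$ is a centered Gaussian vector. The cutoff contributes $o(1)$ to its standard deviation in any unit direction $e$. Without the cutoff, the spectral representation of $J_a$ shows that its variance in that direction is
\[
\lambda^2\sum_a\E_{\omega\sim\mathcal N(0,aI/d)}\Bigl[d\langle e,\omega\rangle^2\bigl(e^{-\tau|\omega|^2/2}-e^{-\tau a/2}\bigr)^2\Bigr]=o(1).
\]
With high probability, its norm is therefore $o(\sqrt d)$ at all net points.
\item With high probability, $\max_\nu|\Gamma_\nu|\le C\sqrt{\ell d}$.
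\end{itemize}
Multiplying by $2\sqrt{\tau_*}$, we find that with high probability $v_\theta$ is $\delta_0$-accurate, where
\begin{equation}\label{eq:delta}
\delta_0\lesssim\eta^2\ell^{3/2}K^{-2}.
\end{equation}

Extend $\sW$ to $\mathcal H=\bigoplus_a\mathcal F_a\oplus(\R^d)^{\mathcal G}$, using the $\Gamma_\nu$ as the new coordinates. Then $\langle\widehat g_\nu,b\rangle=\sW(R_\nu b)$ for linear maps $R_\nu:\R^d\to\mathcal H$. They satisfy $\|R_\nu\|^2\le\lambda^2\sum_aa+\zeta^2\le1$. Differentiating the covariance of $J_a$ gives
\begin{equation}\label{eq:expo}
\sqrt d\,\langle R_\nu b,\Phi_a(x)\rangle=\lambda a\,\langle b,x-m_\nu\rangle\,e^{-as_\nu},\qquad s_\nu=\frac{\tau_\nu}2+\frac{|x-m_\nu|^2}{2d}.
\end{equation}

\paragraph{Step 4: a random direction avoids any subspace of polynomial dimension.}
Let $r=4k+10$ and $j_*=\lceil16Ke^n\rceil$. For a unit vector $e$, let $\Pi_e$ be the orthogonal projection of $\mathcal H$ onto the span of the following product tensors, taken in all the $\mathcal F_a$. Their degree is at most $j_*$, each factor is either $e$ or orthogonal to $e$, and at least $r$ factors equal $e$.

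On tensors of degree $j$, the projection $\Pi_e$ is dominated by the sum of the $\binom jr$ projections that apply $ee^\top$ to $r$ chosen factors. For independent uniform unit vectors $e,e'$,
\[
\|\E(ee^\top)^{\otimes r}\|_{\rm op}\le\|\E(ee^\top)^{\otimes r}\|_{\rm HS}=(\E\langle e,e'\rangle^{2r})^{1/2}\le(2r/d)^{r/2}.
\]
So for a fixed orthogonal projection $P$ and a uniform $e$,
\begin{equation}\label{eq:fresh}
\E\|P\Pi_e\|_{\rm op}^2\le\E\,\mathrm{tr}(P\Pi_e)\le C_{k,N}\,d^{-2k-5}\,\mathrm{rank}\,P .
\end{equation}

Now define the compact set
\[
\Psi=\bigl\{(I-\Pi_e)\Phi_a(x):\ a\in\cA,\ |e|=1,\ |x|\le2\sqrt d,\ \langle x,e\rangle\ge\sqrt d/2\bigr\}.
\]
Decompose $\Phi_a(x)$ orthogonally according to the degree and the number of factors $e$. The squared norms of the components form a probability distribution. Under it, the number of factors $e$ is Poisson with mean $a\langle x,e\rangle^2/d\ge K/2\ge2r$. The degree is Poisson with mean $a|x|^2/d\le j_*/2$. Hence $|\psi|^2\le2e^{-K/16}\le\zeta^{10}$ for $\psi\in\Psi$.

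Conjugating by a rotation shows that $\|\Pi_e-\Pi_{e'}\|_{\rm op}\le Cj_*|e-e'|$. Also $|\Phi_a(x)-\Phi_a(x')|\le\sqrt{a/d}\,|x-x'|$. By (F2), with high probability,
\begin{equation}\label{eq:Psi}
\sup_{\psi\in\Psi}|\sW(\psi)|\le C\zeta^5\sqrt{\ell d}.
\end{equation}

\paragraph{Step 5: running the sampler $S$ times.}
Fix an $(S,N)$-sampler, a string of $S$ bits, and $S$ independent seeds. We reveal values of $\sW$ in $S$ stages. At the start of stage $i$, let $E_i$ be the span of the vectors revealed so far, and let $P_i$ be the projection onto it. Let $\bar w_i\in E_i$ be the vector with $\langle\bar w_i,f\rangle=\sW(f)$ for all $f\in E_i$. Choose measurably a vector $\psi_i\in\Psi$ that maximizes $|\langle\bar w_i,\psi\rangle|$. The stage has two parts.
\begin{enumerate}[label=(\alph*),nosep]
\item Run the online algorithm with the fixed string and the $i$th seed. Reveal $\widehat g_\nu$ at the net points that it uses, of which there are at most $N$. Let $\widehat X_i$ be its output.
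\item Reveal $\sW(\psi_i)$, and reveal $\sW(\Phi_a(\widehat X_i))$ for all $a\in\cA$.
\end{enumerate}
Let $\Delta_i$ and $\Delta_i'$ be the increments of $\bar w$ in (a) and (b). All increments are mutually orthogonal.

Reveal the values one scalar at a time and apply Gram--Schmidt. Each new unit vector is determined by the past and is orthogonal to the earlier ones. Its value under $\sW$ is thus standard normal given the past. A sum $T$ of squares of at most $D$ such values, selected predictably, has $\E e^{T/4}\le2^{D/2}$. Hence $\mathbb P(T>2D+8S)\le e^{-2S}$. A union bound shows that, with high probability, for all $2^S$ strings simultaneously,
\begin{equation}\label{eq:chi}
\sum_i|\Delta_i|^2\le Cn^2Sd,\qquad\sum_i|\Delta_i'|^2\le Cn^4S .
\end{equation}

By Fubini's theorem, we can fix an instance $(p,v_\theta)$ with two properties. It satisfies all the high-probability statements of Steps 1--4. In addition, with probability at least $0.9$ over the seeds, \eqref{eq:chi} holds for all strings. From now on we use the string that the offline stage assigns to this instance.

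\paragraph{Step 6: one run produces an exponential sum.}
Let $\eps$ be the per-coordinate error of the sampler on this instance. We show that
\begin{equation}\label{eq:goal}
\eps\gtrsim\lambda/\sqrt K=\eta\,\ell^{-1/2}K^{-3/2}.
\end{equation}
We may assume $\eps\le\lambda/\sqrt K$, so that $\eps\le10^{-3}$ and $\eps\sqrt{\ell K}\le1$.

Independently for each $i$, couple $\widehat X_i$ optimally with $\widetilde X_i\sim p$, and couple $\widetilde X_i$ optimally with $Z_i\sim\gamma$. The direction $e_i=Z_i/|Z_i|$ is uniform. It is independent of $P_i$, which depends only on earlier seeds and has rank $O(d^{k+2})$. By \eqref{eq:fresh} and Markov's inequality, the following hold together with probability at least $0.9$:
\begin{gather*}
\widetilde X_i\text{ is typical},\qquad|\widehat X_i-\widetilde X_i|\le10\eps\sqrt d,\qquad|\widetilde X_i-Z_i|\le\sqrt d/100,\\
0.8\sqrt d\le|Z_i|\le0.9\sqrt d,\qquad\|P_i\Pi_{e_i}\|_{\rm op}^2\le d^{-k-2}.
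\end{gather*}
With probability at least $0.8$, they hold for at least half of the stages. Fix an outcome for which this happens and \eqref{eq:chi} holds. Then one of these stages also has $|\Delta_i|\lesssim\sqrt d$ and $|\Delta_i'|\lesssim1$. Moreover, \eqref{eq:chi} gives $|\bar w_i|^2\lesssim d^{k+2}$.

Fix this $i$ and write $\Phi=\Phi_a(\widehat X_i)$. The properties above imply $(I-\Pi_{e_i})\Phi\in\Psi$. Because $\Phi$ is revealed in stage $i$,
\[
J_a(\widehat X_i)/\sqrt d=\langle\bar w_i,\Phi\rangle+\langle\Delta_i,\Phi\rangle+\langle\Delta_i',\Phi\rangle .
\]
The last term has absolute value $\lesssim1$.

For the first term, note that $\sW(\psi_i)=\langle\bar w_i+\Delta_i+\Delta_i',\psi_i\rangle$. By \eqref{eq:Psi} and the choice of $\psi_i$, it follows that $\sup_\Psi|\langle\bar w_i,\psi\rangle|\lesssim\zeta^5\sqrt{\ell d}$. Therefore
\[
|\langle\bar w_i,\Phi\rangle|\le|\bar w_i|\,\|P_i\Pi_{e_i}\|_{\rm op}+\sup_\Psi|\langle\bar w_i,\psi\rangle|\lesssim1+\zeta^5\sqrt{\ell d}.
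\]

For the middle term, write $\Delta_i=(I-P_i)f$ with $f=\sum_\nu R_\nu b_\nu$. The sum is over the at most $N$ net points first used in stage $i$. The coordinates $\Gamma_\nu$ of these points are orthogonal to $E_i$, so the corresponding component of $\Delta_i$ is $\zeta b_\nu$. Thus $\zeta|b_\nu|\le|\Delta_i|$ and $|f|\lesssim\sqrt d/\zeta$. Since $|P_i\Phi|\le\|P_i\Pi_{e_i}\|_{\rm op}+\zeta^5$, for large $d$ we get
\[
|\langle\Delta_i,\Phi\rangle-\langle f,\Phi\rangle|\lesssim\zeta^4\sqrt d .
\]
For large $C_1$ and $d$, the three errors sum to at most $\zeta\sqrt d$. By \eqref{eq:expo}, there are numbers $\omega_\nu,s_\nu$ that do not depend on $a$ such that
\begin{equation}\label{eq:out}
\Bigl|J_a(\widehat X_i)-\lambda d\,a\sum_\nu\omega_\nu e^{-as_\nu}\Bigr|\le\zeta d\qquad\text{for all }a\in\cA .
\end{equation}

\paragraph{Step 7: conclusion.}
Expand $J_a$ about the typical point $\widetilde X_i$. By \eqref{eq:unif} and \eqref{eq:typ},
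\[
|J_a(\widehat X_i)-\lambda d|\le2\zeta d+20\sqrt a\,\eps d+C\sqrt\ell\,a\,\eps^2d\lesssim(\zeta+\sqrt K\eps)\,d .
\]
Together with \eqref{eq:out} and Lemma~\ref{lem:cauchy}, this gives $1\lesssim(\zeta+\sqrt K\eps)/\lambda$. We have $\zeta/\lambda=\sqrt\ell\,e^{-9\ell}\le\eta^8$, so the term in $\zeta$ can be absorbed when $C_1$ is large. This proves \eqref{eq:goal}.

Finally, $k\le K\le2C_1^2kn$ and $\ell\le CC_1n\log k$. Take $C_*=1.1\,C_1$. For large $C_1$, \eqref{eq:goal} gives $\eps\ge\eps_{k,N}$, and \eqref{eq:delta} gives
\[
\delta_0\le e^{-1.5C_1n}\,k^{-15/8}(\log k)^{-5/8}\le\eps_{k,N}^{5/4}.
\]
The instance is therefore admissible, and the sampler was arbitrary. \hfill$\square$

\section{Additional Discussions}

\subsection{Why Both Laws Need a Shape Assumption}

By Tchakaloff's theorem, some law $q$ with at most $\binom{d+k}k$ atoms has the same moments as $\mathcal N(0,I_d)$ up to order $k\ge2$. Take any coupling of $Y\sim q$ with a standard Gaussian $Z$. By (F1), $\E|\E[Z\mid Y]|^2$ is at most twice the mutual information of $Y$ and $Z$, and hence at most $2\log\binom{d+k}k$. So $\E\langle Y,Z\rangle=o(d)$ for fixed $k$, and $W_2^2(q,\mathcal N(0,I_d))=(2-o(1))d$. Theorem~\ref{thm:moment} therefore fails if nothing is assumed about $q$ beyond its moments.

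\subsection{Estimating the Backbone from Data}

The tolerance in \eqref{eq:match} is polynomial in $d$ for fixed $k$. The empirical moment tensor of order $j$ from $m$ independent samples has mean squared error at most $(Cdj)^j/m$. Hence $(dk)^{O(k)}$ samples estimate all the required tensors to half that tolerance, with probability at least $0.99$. Any law in the class that fits the estimates to the same accuracy is $k$-matched with $p$. By Theorem~\ref{thm:moment}, the method of moments thus learns every law in $\cL_d(\infty)$ to any fixed per-coordinate Wasserstein accuracy from polynomially many samples. As elsewhere in this paper, the cost of finding the fitted law is not counted.

\end{document}
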